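\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the complexity of inexact fast\\ augmented Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the complexity estimates of Patrascu, Necoara and Tran-Dinh for linearly constrained convex problems. Their inexact fast augmented Lagrangian method finds an $\epsilon$-optimal solution with $\mathcal{O}(\epsilon^{-5/4})$ projections, and its adaptive variant with $\mathcal{O}(\epsilon^{-1})$. We keep both algorithms and their parameters. The proof compares the inexact inner solution with the point one third of the way towards an arbitrary competitor, and then drops a square. It needs neither the smoothness of the dual function nor an inexact oracle. It also repairs the key lemma of the original argument, whose error term is too small as stated.
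\end{abstract}

\section{Introduction}

Many models in predictive control, networks and signal recovery ask for the minimum of a convex function over a simple set, subject to linear equations. Augmented Lagrangian (AL) methods \cite{Roc76} replace such a model by a sequence of subproblems over the simple set, each solved approximately by a first order scheme. Their cost is therefore measured by the total number of projections in all the subproblems \cite{LanMon16,NecPatGli15,Xu17}.

Patrascu, Necoara and Tran-Dinh \cite{PNT15} estimated this cost for an Inexact Fast Augmented Lagrangian method (IFAL) and for an adaptive variant (A-IFAL). Their analysis, like those in \cite{NecPatGli15,TraCev14}, regards the outer loop as an accelerated gradient method on the augmented dual function. One shows that this function has a Lipschitz gradient, turns the inner error into an inexact oracle in the sense of \cite{DevGliNes14}, and carries the oracle through Nesterov's excessive gap argument \cite{Nes05}.

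Our aim is to obtain the same results without these layers. We keep the smoothed duality gap as the measure of progress, and we bound it directly from the definition of an approximate minimizer.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item[$(a)$] We prove one gap inequality that serves both algorithms (Lemma~\ref{lem:step}). Its proof uses the convexity of the objective twice and expands squares. It contains no gradient, subgradient or optimality condition.
\item[$(b)$] We deduce the three total complexity theorems of \cite{PNT15}, each in one paragraph: $\mathcal{O}(\epsilon^{-5/4})$ projections for any constant penalty, and $\mathcal{O}(\epsilon^{-1})$ for a tuned or an adaptive penalty (Theorems~\ref{th:ifal}--\ref{th:adaptive}). The only result we quote is the rate of the inner solver.
\item[$(c)$] We compare our bounds with the printed ones, including the constants. Two printed bounds need a correction that does not affect their order in $\epsilon$: an exponent in the first, and the dependence on the initial penalty in the last. Section~\ref{sec:comparison} shows that these corrections are necessary, and gives a counterexample to the original gap inequality.
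\end{itemize}

\noindent\textbf{Paper organization.}
Section~2 states the problem and a standard test for $\epsilon$-optimality. Section~3 proves the gap inequality and treats a constant penalty. Section~4 treats the tuned and adaptive penalties, and Section~5 relates the proof to earlier ones.

\medskip\noindent\textbf{Notations.}
Vectors carry the Euclidean inner product and norm, and matrices the spectral norm. All statements about \cite{PNT15}, and its numbering, refer to the arXiv text of May 2015.

\section{Problem formulation and preliminaries}

Given $G\in\rset^{m\times n}$ and $g\in\rset^m$, the problem is:
\begin{equation}\label{problem}
f^*=\min_{u\in U}\ \{f(u):\ r(u)=0\},\qquad\text{where } r(u)=Gu+g.
\end{equation}
We work under the hypotheses of \cite{PNT15}.

\begin{assumption}\label{ass}
$(i)$ The set $U\subseteq\rset^n$ is closed and convex, with finite diameter $D_U$, and \eqref{problem} has a solution $u^*$.
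$(ii)$ There is an optimal multiplier $x^*$, that is, $f(u)+\langle x^*,r(u)\rangle\ge f^*$ for all $u\in U$. We write $R=\norm{x^*}$.
$(iii)$ The function $f:\rset^n\to\rset$ is convex, and its gradient is Lipschitz with constant $L_f>0$.
\end{assumption}

\begin{definition}
A point $u\in U$ is \emph{$\epsilon$-optimal} if $f(u)-f^*\le\epsilon$ and $\norm{r(u)}\le\epsilon$.
\end{definition}

For $\mu,\rho>0$, the Lagrangian, the augmented Lagrangian, the penalized objective and the augmented dual function are:
\begin{align*}
\Lag(u,x)&=f(u)+\langle x,r(u)\rangle, &
\Lag_\rho(u,x)&=\Lag(u,x)+\frac{\rho}{2}\norm{r(u)}^2,\\
f_\mu(u)&=f(u)+\frac{1}{2\mu}\norm{r(u)}^2, &
d_\rho(x)&=\min_{w\in U}\Lag_\rho(w,x).
\end{align*}
We call $f_\mu(u)-d_\rho(x)$ the \emph{gap}. It is nonincreasing in $\mu$ and in $\rho$. The following way of using it is standard, see \cite{PNT15} and \cite[Lemma~1]{TraFerCev18}.

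\begin{lemma}\label{lem:test}
Let $u\in U$ and $f_\mu(u)-d_\rho(x)\le\epsilon$. Then $f(u)-f^*\le\epsilon$. If also $\mu\le\frac{\epsilon}{2(R+1)}$, then $\norm{r(u)}\le\epsilon$.
\end{lemma}

\begin{proof}
Since $d_\rho(x)\le\Lag_\rho(u^*,x)=f^*$, Assumption~\ref{ass}$(ii)$ gives:
\begin{equation}\label{eq:test}
\norm{r(u)}\left(\frac{\norm{r(u)}}{2\mu}-R\right)\le f_\mu(u)-f^*\le f_\mu(u)-d_\rho(x).
\end{equation}
The first claim follows from $f\le f_\mu$. For the second, if $\norm{r(u)}>\epsilon$, then the bracket exceeds $1$, so the left side exceeds $\epsilon$, a contradiction.
\end{proof}

We call $v\in U$ a \emph{$\delta$-solution at $x$} if $\Lag_\rho(v,x)\le d_\rho(x)+\delta$. As in \cite{PNT15}, it is computed by Nesterov's optimal method. The gradient of $\Lag_\rho(\cdot,x)$ is Lipschitz with constant $L_\rho=L_f+\rho\norm{G}^2$. Hence $N\ge1$ steps started in $U$, with one projection each, leave an error of at most $2L_\rho D_U^2/(N+1)^2$ \cite[Theorem~4.4]{BecTeb09}. So for $\delta\le 2L_\rho D_U^2$, a $\delta$-solution is obtained with
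\begin{equation}\label{eq:inner}
\left\lfloor D_U\sqrt{2L_\rho/\delta}\right\rfloor\ \le\ 2D_U\sqrt{L_\rho/\delta}
\end{equation}
projections. The right side is the count charged in \cite{PNT15}. Such a count presupposes that it allows at least one step, so we take $\epsilon\le6L_fD_U^2$ when counting projections. For larger $\epsilon$, all results hold with one more projection per outer iteration.

\section{The inexact fast augmented Lagrangian method}

Both algorithms of \cite{PNT15} repeat the following step, where $\rho,\mu,\delta>0$ and $\tau\in(0,1)$.

\begin{center}
\fbox{\parbox{0.86\textwidth}{
\textbf{Step$(\rho,\mu,\tau,\delta)$}, from $(u,x)\in U\times\rset^m$ to $(u^+,x^+)$:
\begin{enumerate}
\item $\hat x=(1-\tau)x+\frac{\tau}{\mu}\,r(u)$.
\item Compute a $\delta$-solution $v$ at $\hat x$.
\item $u^+=(1-\tau)u+\tau v$,\quad $x^+=\hat x+\rho\, r(v)$,\quad $\mu^+=(1-\tau)\mu$.
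\end{enumerate}
}}
\end{center}

\begin{lemma}\label{lem:step}
Let $\Delta=f_\mu(u)-d_\rho(x)$ and $\Delta^+=f_{\mu^+}(u^+)-d_\rho(x^+)$. If $\tau^2/\mu^+\le\rho/2$, then:
\[
\Delta^+\le(1-\tau)\Delta+3\delta.
\]
\end{lemma}

\begin{proof}
Put $s=r(v)$. We use the convexity of $f$ and expand the square of $r(u^+)=(1-\tau)r(u)+\tau s$:
\[
f_{\mu^+}(u^+)\le(1-\tau)f_\mu(u)+\tau f(v)+\frac{\tau}{\mu}\langle r(u),s\rangle+\frac{\tau^2}{2\mu^+}\norm{s}^2.
\]
Insert $f_\mu(u)=\Delta+d_\rho(x)\le\Delta+\Lag_\rho(v,x)$. The terms linear in $s$ add up to $\langle\hat x,s\rangle$, so:
\begin{equation}\label{eq:upper}
f_{\mu^+}(u^+)\le(1-\tau)\Delta+\Lag(v,\hat x)+\frac12\left((1-\tau)\rho+\frac{\tau^2}{\mu^+}\right)\norm{s}^2.
\end{equation}
Next, take any $w\in U$, put $t=r(w)$, and compare $v$ with the point $\frac23v+\frac13w\in U$. Since $v$ is a $\delta$-solution and $\Lag(\cdot,\hat x)$ is convex:
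\[
\Lag(v,\hat x)+\frac{\rho}{2}\norm{s}^2\le\frac23\Lag(v,\hat x)+\frac13\Lag(w,\hat x)+\frac{\rho}{18}\norm{2s+t}^2+\delta.
\]
Multiply by $3$, substitute
$\frac16\norm{2s+t}^2=\frac34\norm{s}^2+\langle s,t\rangle+\frac12\norm{t}^2-\frac1{12}\norm{s+2t}^2$,
and drop the last square:
\begin{equation}\label{eq:lower}
\Lag(v,\hat x)+\frac{3\rho}{4}\norm{s}^2\le\Lag(w,\hat x)+\rho\langle s,t\rangle+\frac{\rho}{2}\norm{t}^2+3\delta=\Lag_\rho(w,x^+)+3\delta.
\end{equation}
The coefficient of $\norm{s}^2$ in \eqref{eq:upper} is at most $3\rho/4$. Combining \eqref{eq:upper} with \eqref{eq:lower} and minimizing over $w$ proves the lemma.
\end{proof}

The basic algorithm keeps $\rho$ fixed.

\begin{center}
\fbox{\parbox{0.86\textwidth}{
\textbf{IFAL$(\rho,\epsilon)$ Algorithm} \cite{PNT15}\\[0.5ex]
Choose $u^0\in U$ and $x^0\in\rset^m$, and set $\mu_0=4/\rho$. For $k=0,1,\dots$, obtain $(u^{k+1},x^{k+1})$ and $\mu_{k+1}$ from $(u^k,x^k)$ by Step$(\rho,\mu_k,\tau_k,\delta_k)$, with $\tau_k=\frac{2}{k+3}$ and $\delta_k=\frac{\epsilon}{2(k+3)}$.
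}}
\end{center}

We write $\Delta_k=f_{\mu_k}(u^k)-d_\rho(x^k)$. The next theorem allows any starting point.

\begin{theorem}\label{th:ifal}
Let $\rho,\epsilon>0$ and $\gamma=\max\{2\Delta_0,\ 4(R+1)/\rho\}^{1/2}$. The IFAL iterate $u^k$ is $\epsilon$-optimal for every $k\ge K=\lfloor2\gamma/\sqrt{\epsilon}\rfloor$. The number of projections needed to compute $u^K$ is at most:
\[
\frac{10\,\gamma^{3/2}D_U\left[2(L_f+\rho\norm{G}^2)\right]^{1/2}}{\epsilon^{5/4}}.
\]
\end{theorem}

\begin{proof}
We have $\mu_k=\frac{8}{\rho(k+1)(k+2)}$, so $\frac{\tau_k^2}{\mu_{k+1}}=\frac{\rho(k+2)}{2(k+3)}\le\frac\rho2$. Since $3\delta_k=\frac34\tau_k\epsilon$, Lemma~\ref{lem:step} reads $\Delta_{k+1}-\frac34\epsilon\le\frac{k+1}{k+3}\left(\Delta_k-\frac34\epsilon\right)$. Therefore:
\begin{equation}\label{eq:rate}
\Delta_k\le\frac{2\Delta_0}{(k+1)(k+2)}+\frac{3\epsilon}{4}.
\end{equation}
For $k\ge K$ we have $(k+1)(k+2)\ge4\gamma^2/\epsilon$. Hence $\Delta_k\le\epsilon$ and $\mu_k\le\frac{\epsilon}{2(R+1)}$, and Lemma~\ref{lem:test} applies. For $0\le k<K$ we have $k+3\le3K$, so by \eqref{eq:inner} the first $K$ steps cost at most $2KD_U\sqrt{6KL_\rho/\epsilon}\le4\sqrt6\,\gamma^{3/2}D_U\sqrt{2L_\rho}\,\epsilon^{-5/4}$ projections. Finally, $4\sqrt6<10$.
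\end{proof}

\begin{remark}\label{rem:start}
The next section assumes $\Delta_0\le\epsilon$, where \cite{PNT15} assumes $\Delta_0\le\epsilon/6$. One inner solve provides such a start, and as in \cite{PNT15} it is not included in the counts. Indeed, let $u^0$ be an $\frac\epsilon6$-solution at $0$. Since $f_{\mu_0}(u^0)\le\Lag_\rho(u^0,0)$, the choice $x^0=0$ gives $\Delta_0\le\epsilon/6$. The choice $x^0=\frac\rho4r(u^0)$ of \cite[Remark~1]{PNT15} gives $\Delta_0\le\epsilon/4$, because the gap is convex in $x$ and, by \eqref{eq:lower}, is at most $\epsilon/2$ at $x=\rho\,r(u^0)$.
\end{remark}

\section{The adaptive inexact fast augmented Lagrangian method}

If a bound on $R$ is known, $\rho$ can be chosen so that one outer iteration suffices. For the inner accuracy $\delta_0=\epsilon/6$ this is immediate from Lemmas~\ref{lem:test} and~\ref{lem:step}. We allow the looser accuracy $\epsilon/3$ as well, in order to reach the constant printed in \cite[Theorem~4]{PNT15}.

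\begin{theorem}\label{th:single}
Let $\Delta_0\le\epsilon$ and $\rho\ge3(R+1)/\epsilon$. The first IFAL iterate $u^1$ is $\epsilon$-optimal for any inner accuracy $\delta_0\le\epsilon/3$. In particular, if $R\ge2$ and $\rho=16R^2/\epsilon$, the following number of projections suffices:
\[
\left\lfloor\sqrt{\frac{6L_fD_U^2}{\epsilon}}+\frac{4\sqrt6\,D_U\norm{G}R}{\epsilon}\right\rfloor.
\]
\end{theorem}

\begin{proof}
In the first step, the coefficient of $\norm{s}^2$ in \eqref{eq:upper} is only $\rho/3$, so it is enough to compare $v$ with the midpoint $\frac12(v+w)$. This gives $\Lag(v,\hat x)+\rho\norm{s}^2\le\Lag(w,\hat x)+\frac\rho4\norm{s+t}^2+2\delta_0$. Enlarging $\frac\rho4$ to $\frac\rho2$ and expanding, we get $\Lag(v,\hat x)+\frac\rho2\norm{s}^2\le\Lag_\rho(w,x^+)+2\delta_0$ in place of \eqref{eq:lower}. Thus $\Delta_1\le\frac13\Delta_0+2\delta_0\le\epsilon$. Since $\mu_1=\frac{4}{3\rho}\le\frac{\epsilon}{2(R+1)}$, Lemma~\ref{lem:test} applies. The count follows from the left side of \eqref{eq:inner} with $\delta=\epsilon/3$, and from $\sqrt{L_\rho}\le\sqrt{L_f}+\sqrt\rho\,\norm{G}$.
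\end{proof}

When $R$ is unknown, the adaptive algorithm repeats the first iteration of IFAL and doubles the penalty each time.

\begin{center}
\fbox{\parbox{0.86\textwidth}{
\textbf{A-IFAL$(\rho_0,\epsilon)$ Algorithm} \cite{PNT15}\\[0.5ex]
Choose $u^0\in U$ and $x^0\in\rset^m$. For $k=0,1,\dots$, with $\rho_k=2^k\rho_0$ and $\mu_k=4/\rho_k$:
\begin{enumerate}
\item Obtain $(u^{k+1},x^{k+1})$ from $(u^k,x^k)$ by Step$(\rho_k,\mu_k,\frac23,\frac\epsilon6)$.
\item If $\norm{r(u^{k+1})}\le\epsilon$, stop and return $u^{k+1}$.
\end{enumerate}
}}
\end{center}

For this algorithm we write $\Delta_k=f_{\mu_k}(u^k)-d_{\rho_k}(x^k)$.

\begin{theorem}\label{th:adaptive}
Let $\rho_0,\epsilon>0$, $\Delta_0\le\epsilon$ and $\bar\rho=\max\{\rho_0,\ 8(R+1)/\epsilon\}$. Then A-IFAL stops and returns an $\epsilon$-optimal point. Its total number of projections is at most:
\begin{equation}\label{eq:adaptive}
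\log_2\left(\frac{2\bar\rho}{\rho_0}\right)\sqrt{\frac{24L_fD_U^2}{\epsilon}}+17\,D_U\norm{G}\sqrt{\frac{\bar\rho}{\epsilon}}.
\end{equation}
\end{theorem}

\begin{proof}
In step $k$ we have $\tau^2/\mu^+=\rho_k/3$, so Lemma~\ref{lem:step} applies. The step ends with the parameters $(\mu_k/3,\rho_k)$, and raising them to $(\mu_{k+1},\rho_{k+1})=(\mu_k/2,2\rho_k)$ cannot increase the gap. Hence $\Delta_{k+1}\le\frac13\Delta_k+\frac\epsilon2$, and $\Delta_k\le\epsilon$ throughout. By Lemma~\ref{lem:test}, every iterate satisfies $f(u^k)-f^*\le\epsilon$, and the stopping test succeeds once $\rho_k\ge4(R+1)/\epsilon$. So every penalty used is at most $\bar\rho$. There are thus at most $\log_2(2\bar\rho/\rho_0)$ steps, and $\sum_k\sqrt{\rho_k}\le(2+\sqrt2)\sqrt{\bar\rho}$. By \eqref{eq:inner}, step $k$ costs at most $D_U\sqrt{24/\epsilon}\,(\sqrt{L_f}+\sqrt{\rho_k}\,\norm{G})$ projections. Summing and using $(2+\sqrt2)\sqrt{24}<17$ gives \eqref{eq:adaptive}.
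\end{proof}

\section{Comparison with other augmented Lagrangian analyses}\label{sec:comparison}

We first check our bounds against those of \cite{PNT15}, and then compare the proofs. Nothing in this section is needed for Theorems~\ref{th:ifal}--\ref{th:adaptive}.

For A-IFAL, \cite[Theorem~5]{PNT15} states the bound:
\begin{equation}\label{eq:printed}
\log_2\left(\frac{16R^2}{\epsilon}\right)\sqrt{\frac{24L_fD_U^2}{\epsilon}}+\frac{80\sqrt3\,D_U\norm{G}R}{\epsilon}.
\end{equation}
That paper assumes $R\ge2$. Its count of the outer iterations also presupposes that $1\le\rho_0\le16R^2/\epsilon$ and that the logarithm is at least one, that is, $\epsilon\le8R^2$. In this range $\bar\rho\le16R^2/\epsilon$ and $2\bar\rho/\rho_0\le16R^2/\epsilon$. So \eqref{eq:adaptive} implies \eqref{eq:printed}, with $68$ in place of $80\sqrt3$. Moreover, for $\rho_0\le8(R+1)/\epsilon$ our second term is at most $49D_U\norm{G}\sqrt{R+1}/\epsilon$, which grows like $\sqrt R$ instead of $R$. The count in our Theorem~\ref{th:single} is exactly that of \cite[Theorem~4]{PNT15}.

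For a constant penalty, \cite[Theorem~3]{PNT15} states the bound $16\,\gamma_0D_U\sqrt{2L_\rho}\,\epsilon^{-5/4}$, where
\[
\gamma_0^2=\max\left\{2\Delta_0,\ \frac{32}{\rho},\ \frac{8R}{\rho}+2\sqrt{\frac{8\Delta_0}{\rho}}\right\}
\]
and $\Delta_0$ is replaced in the statement by the upper bound $\epsilon/6$. Our $\gamma$ is at most $\gamma_0$, since $4(R+1)\le\max\{32,8R\}$. The factor $\gamma_0$ in the printed bound should read $\gamma_0^{3/2}$, which is what the summation in its proof produces. With this reading, Theorem~\ref{th:ifal} implies it.

A change of units shows that the correction is forced. Replace $(f,G,g,\epsilon,\rho)$ by $(cf,cG,cg,c\epsilon,\rho/c)$ with $c>0$. The iterates, the $\epsilon$-optimal points and $R$ do not change, while $\gamma_0^2$ and $L_\rho$ are multiplied by $c$. The bound with $\gamma_0^{3/2}$ is invariant. The printed one is multiplied by $c^{-1/4}$, so for large $c$ it would say that no projection is ever needed. The same substitution makes \eqref{eq:printed} negative for large $c$, so that bound cannot hold without restrictions on $\rho_0$ and $\epsilon$.

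The intermediate rates of \cite[Theorem~2]{PNT15} also follow, with larger absolute constants. Indeed, \eqref{eq:test} gives $f(u^k)-f^*\le\Delta_k$ and $\norm{r(u^k)}\le2\mu_kR+\sqrt{2\mu_k\max\{\Delta_k,0\}}$. By \eqref{eq:rate}, these bounds are $\mathcal{O}(k^{-2})+\frac34\epsilon$ and $\mathcal{O}(k^{-2}+\sqrt\epsilon/k)$. We do not claim the constants printed there. For instance, the printed objective bound fails at $k=0$ when $G=0$, $g=0$ and $\Delta_0>\epsilon$.

We now turn to the proofs. The argument of \cite{PNT15} starts from the Lipschitz continuity of $\nabla d_\rho$ and imports a two-sided inexact oracle inequality. It writes $f_\mu$ as a strongly concave maximum, carries a free dual variable through the estimates, and changes that variable to recognize a dual gradient step. It then sums the weighted errors. Our Lemma~\ref{lem:step} needs none of these tools, and it uses $d_\rho$ only as the name of a minimum.

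The direct comparison also gives more than the oracle does. At the point $x^+=\hat x+\rho s$, the oracle inequality \cite[Lemma~1]{PNT15} yields only $d_\rho(x^+)\ge\Lag_\rho(v,\hat x)-2\delta$. Inequality \eqref{eq:lower} yields $d_\rho(x^+)\ge\Lag_\rho(v,\hat x)+\frac\rho4\norm{s}^2-3\delta$, and the extra square is needed to absorb the last term of \eqref{eq:upper} when $\tau$ is small. In fact the inequality $\Delta^+\le(1-\tau)\Delta+2\delta$ claimed in \cite[Lemma~2]{PNT15} is false. Take $f=0$, $U=[-1,1]$, $r(u)=u$ and $\rho=1$, so that $d_\rho(x)=-x^2/2$ for $|x|\le1$. Use the IFAL values $\tau_5=\frac14$ and $\mu_5=\frac4{21}$, with $u=\frac47$ and $x=-1$. Then $\hat x=0$, and $v=1$ is a $\delta$-solution for $\delta=\frac12$. We get $u^+=\frac{19}{28}$, $x^+=1$, $\mu^+=\frac17$ and:
\[
\Delta^+-(1-\tau)\Delta=\frac{473}{224}-\frac34\cdot\frac{19}{14}=\frac{35}{32}>2\delta.
\]

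The closest other analyses also pass through the dual gradient. Tran-Dinh and Cevher \cite[Theorem~5.1]{TraCev14} obtain outer rates for a similar scheme by tracking an approximate gap and the error in this gradient. A version with exact subproblems appears in \cite[Section~5.1]{TraFerCev18}. Necoara, Patrascu and Glineur \cite{NecPatGli15} derive a $(3\delta,2/\rho)$-oracle from the smoothness of $d_\rho$. They then apply the inexact fast gradient theorem of \cite{DevGliNes14}, with dual step $\rho/2$, and recover primal estimates separately. More recently, Burns and Liang \cite{BurLia26} treat another accelerated AL method through the hybrid proximal extragradient framework, and Sujanani, Ghadimi and Wolkowicz \cite{SujGhaWol26} reach $\mathcal{O}(\epsilon^{-1})$ for approximate KKT points, a criterion that we do not address.

Closest in spirit is Xu \cite[Theorem~3]{Xu17}, who avoids dual smoothness by comparing the inner solution with a feasible point. This gives $\mathcal{O}(\epsilon^{-1})$ for the classical AL method and for the quadratic penalty method, but it does not cover the accelerated step used by IFAL and A-IFAL.

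The algorithms and their parameters are due to \cite{PNT15}, and the smoothed gap to \cite{Nes05,TraCev14}. Testing a minimizer against a point on a segment is the classical way to derive optimality conditions, where the fraction of the segment tends to zero. Our contribution is the observation that the fixed fraction $\frac13$, together with the expansion \eqref{eq:upper}, is enough to analyze the inexact accelerated step.

\section{Concluding remarks}

We have derived the $\mathcal{O}(\epsilon^{-5/4})$ and $\mathcal{O}(\epsilon^{-1})$ estimates for IFAL and A-IFAL from one elementary inequality. That inequality needs only the convexity of $f$ and $U$. The multiplier enters only in the feasibility test, and the smoothness of $f$ and the diameter of $U$ only in the inner count \eqref{eq:inner}. Any other inner solver can therefore be analyzed by substituting its cost for \eqref{eq:inner}.

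\end{document}
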